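# Finite-State Dimension and the Squares of Dense Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besicovitch proved in 1935 that writing the squares one after another produces a normal number. For an infinite set $A$ of positive integers, let $\mathrm{CE}_b(A)$ be the concatenation of its elements in base $b$, and let $A^2=\{m^2:m\in A\}$. Clanin and Rayman showed that $\mathrm{CE}_b(A)$ can be normal while $\mathrm{CE}_b(A^2)$ is not. They asked how far a polynomial can move the finite-state dimension. We answer this for squaring when $b$ is a prime power and the lower zeta-dimension $\alpha$ of $A$ is at least an absolute constant $\alpha_0<1$, which is very close to $1$. Under these assumptions, the possible finite-state dimensions $s$ of $\mathrm{CE}_b(A)$ and $s'$ of $\mathrm{CE}_b(A^2)$ are exactly those with
$$\alpha\le s\le 1\qquad\text{and}\qquad \frac{\alpha+s}{2}\le s'\le 1 .$$
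In every base, sets of integers coprime to $b$ with $\alpha\ge\alpha_0$ satisfy the sharp bound $s'\ge(1+\alpha)/2$. For arbitrary sets and bases, the sharp bound in terms of $\alpha$ alone is $s'\ge\alpha$. The main tool is an upper bound for the number of squares obeying arbitrary restrictions on their blocks of digits, provided that the restrictions leave enough integers.

## 1 Introduction

Several of the oldest constructions of normal numbers are concatenations. Besicovitch [1] treated the squares, and Davenport and Erdős [7] treated the values of nonconstant polynomials taking positive integer values. Copeland and Erdős [5] showed that density alone can suffice. If $A$ has $x^{1-o(1)}$ elements up to $x$, then the concatenation $\mathrm{CE}_b(A)$ of its elements is normal in base $b$.

Finite-state dimension [6] assigns to each sequence a number in $[0,1]$, and the value $1$ is taken precisely on the normal sequences [3]. Gu, Lutz and Moser [10] used it to make the Copeland–Erdős theorem quantitative. They proved
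$$\dim_{FS}(\mathrm{CE}_b(A))\ge\dim_\zeta(A),\tag{1}$$
where the lower zeta-dimension $\dim_\zeta(A)$ is the lower growth exponent of $A$.

Clanin and Rayman [4] began the corresponding study for polynomial values. Their Proposition 24, together with (1), gives $\dim_{FS}(\mathrm{CE}_b(A^2))\ge\frac12\dim_\zeta(A)$. Their Theorem 22 produces, in odd bases, a set $A$ for which $\mathrm{CE}_b(A)$ is normal and $\mathrm{CE}_b(A^2)$ is not. They leave open the problem of bounding the change in dimension.

We determine how far these results can be improved for the squares of dense sets. Write $\alpha$, $s$ and $s'$ for $\dim_\zeta(A)$, $\dim_{FS}(\mathrm{CE}_b(A))$ and $\dim_{FS}(\mathrm{CE}_b(A^2))$. An elementary argument improves $s'\ge\alpha/2$ to $s'\ge\alpha$. Our main result is that
$$s'\ge\frac{\alpha+s}{2}$$
whenever $b$ is a prime power and $\alpha\ge\alpha_0$. In this range, there is no other constraint apart from (1) and $s,s'\le1$. Thus squaring can raise the dimension by $1-\alpha$, but it can lower the dimension by only half as much. The constant $\alpha_0$ does not depend on the base. It is extremely close to $1$, and we have not tried to optimize it.

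The proof counts squares whose digit blocks lie in prescribed sets. The closest earlier results are Maynard's theorem on polynomial values with missing digits in large bases [15] and Swaenepoel's theorem on squares with a positive proportion of preassigned digits [18], which follows Bourgain [2]. They obtain asymptotic formulas for these particular restrictions by the circle method. We obtain only an upper bound, but finite-state dimension requires it for arbitrary sets of blocks of any fixed length. The Fourier transforms of such sets need not have small $L^1$ norm, so the circle method does not apply directly. We reduce to a situation where it does by iterating the double differencing argument of Mauduit and Rivat [13, 14]. The iteration replaces one factor at a time by characters, in the spirit of Peluse's work on polynomial progressions [16].

Section 2 fixes notation and relates block entropy to digit restrictions. Section 3 treats arbitrary sets, Section 4 proves the main inequality, and Section 5 constructs the matching examples. The counting lemma is proved in the appendix.

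## 2 Preliminaries

Fix $b\ge2$. Logarithms are to base $b$. Let $\Sigma_b=\{0,\dots,b-1\}$, and let $\sigma_b(m)$ be the base-$b$ expansion of $m$. Throughout, $A$ is an infinite set of positive integers and $A(x)=A\cap[1,x]$. The sequence $\mathrm{CE}_b(A)$ lists the strings $\sigma_b(m)$, $m\in A$, in increasing order of $m$. The zeta-dimensions $\dim_\zeta(A)$ and $\mathrm{Dim}_\zeta(A)$ are the lower and upper limits of $\log|A(x)|/\log x$.

**Definition 1** ([6, 12]). For a string $y$, let $\pi_y(u)$ be the proportion of its $|y|-l+1$ substrings of length $l$ that equal $u$. Put
$$H_l(y)=-\frac1l\sum_{u\in\Sigma_b^l}\pi_y(u)\log\pi_y(u),$$
with $H_l(y)=0$ if $|y|<l$. For an infinite sequence $S$,
$$\dim_{FS}(S)=\inf_l\liminf_{N\to\infty}H_l(S[0\dots N]),\qquad \mathrm{Dim}_{FS}(S)=\inf_l\limsup_{N\to\infty}H_l(S[0\dots N]).$$

We abbreviate $H_l(\sigma_b(m))$ to $H_l(m)$. Averages over $A$ are weighted by length:
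$$\langle F(m)\rangle_x=\frac{\sum_{m\in A(x)}|\sigma_b(m)|\,F(m)}{\sum_{m\in A(x)}|\sigma_b(m)|}.$$

**Proposition 2.** *Let $f(m)=m$ or $f(m)=m^2$, and let $S_x$ be the prefix of $\mathrm{CE}_b(f(A))$ contributed by $A(x)$. Fix $l$ and let $x\to\infty$.*

1. *$H_l(S_x)\ge\langle H_l(f(m))\rangle_x-o(1)$.*
2. *If, for each $m$, at most two runs of zeros cover a fraction at least $z(m)\in[0,1]$ of $\sigma_b(f(m))$, then $H_l(S_x)\le1-\langle z(m)\rangle_x+1/l+o(1)$.*
3. *If $\dim_\zeta(A)>0$, the limits in Definition 1 may be taken along the prefixes $S_x$.*

*Proof.* Since $|\sigma_b(m^2)|=2|\sigma_b(m)|+O(1)$, the same weights serve for both choices of $f$, up to $o(1)$. Substrings that cross a boundary between two numbers have frequency $o(1)$, so part 1 follows from concavity of entropy.

In part 2, the substring distribution is a mixture giving weight $\lambda\ge\langle z(m)\rangle_x-o(1)$ to the point mass at $0^l$. Its entropy is at most $\log2+(1-\lambda)l$.

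In part 3, the $i$th element of $A$ has $O(\log i)$ digits. A single number therefore changes the substring frequencies by $o(1)$. ∎

From now on, $M=b^n$ and $I_n=[M/b,M)\cap\mathbb Z$ is the set of $n$-digit integers. Let $d_b(m)$ be the largest divisor of $m$ composed of primes dividing $b$. This function takes $M^{o(1)}$ values on $I_n$. Implied constants may depend on $b$ and on other parameters that are fixed as $n\to\infty$.

**Definition 3.** An *$L$-box* is a set
$$C=\Big\{\sum_{i\ge0}z_ib^{Li}: z_i\in C_i\Big\},$$
where each $C_i$ is a nonempty subset of $\{0,\dots,b^L-1\}$ and $C_i=\{0\}$ for all large $i$.

**Lemma 4.** *Given $l$ and $\epsilon>0$, there is an $L$ with the following property. For all large $N$ and all $s\in[0,1]$, the $N$-digit integers $z$ with $H_l(z)\le s$ are covered by at most $b^{\epsilon N}$ $L$-boxes, each of size at most $b^{(s+\epsilon)N}$.*

*Proof.* There are at most $(N+1)^{b^l}$ possible substring distributions $\pi$ for $z$. Fix one. For $y\in\Sigma_b^L$, define
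$$c(y)=-\frac1l\sum_{i=0}^{L-l}\log\pi(y[i\dots i+l-1])\in[0,\infty].$$
For $0\le a<l$, let $\Pi_a(y)$ be the product of these values of $\pi$ over $i\equiv a\pmod l$. The substrings in this product are disjoint and miss fewer than $2l$ digits, so $\sum_y\Pi_a(y)\le b^{2l}$. The arithmetic–geometric mean inequality gives $b^{-c(y)}\le\frac1l\sum_a\Pi_a(y)$. Hence at most $b^{t+2l}$ strings have $c(y)\le t$.

Cut $\sigma_b(z)$, starting from the right, into blocks $y_i$ of length $L$ and one shorter block. Then $\sum_ic(y_i)\le sN$. Put $t_i=\min(\lceil c(y_i)\rceil,L)$. Take $C_i=\{y:c(y)\le t_i\}$ if $t_i<L$, and $C_i=\Sigma_b^L$ otherwise. Leave the shorter block unrestricted.

The resulting box contains $z$ and has size at most $b^{sN+(2l+1)N/L+L}$. There are at most $(L+1)^{N/L}$ sequences $(t_i)$, so any sufficiently large $L$ works. ∎

In particular, for fixed $l$,
$$|\{m\in I_n:H_l(m)\le s\}|\le M^{s+o(1)}.\tag{2}$$

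We write $e(x)=e^{2\pi ix}$, $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $\mathbb E$ for an average. We use three standard estimates [11, 19]. In the first two, $I$ is an interval of length at most $N$, where $N\ge1$, and $\zeta$ is any real number.

- **Second derivative test.** If $\lambda\ne0$, then $\sum_{m\in I}e(\lambda m^2+\zeta m)\ll N|\lambda|^{1/2}+|\lambda|^{-1/2}$.
- **Weyl's inequality.** If $|\lambda-a/q|\le q^{-2}$ and $\gcd(a,q)=1$, then the same sum is $\ll_\epsilon N^{1+\epsilon}(1/q+1/N+q/N^2)^{1/2}$.
- **Large sieve.** If the points $x_\rho$ are $\delta$-separated modulo $1$, then $\sum_\rho\big|\sum_{0\le a<N}c_ae(ax_\rho)\big|^2\le(N+\delta^{-1})\sum_a|c_a|^2$.

## 3 Sets of Arbitrary Zeta Dimension

Each half of the expansion of $m^2$ usually comes close to determining $m$. Pollack and Vandehey [17] used this bisection to reprove Besicovitch's theorem, and the two halves were studied separately in [9]. We place the cut according to $d_b(m)$, so that no integers have to be discarded.

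**Lemma 5.** *For fixed $L$, uniformly over $L$-boxes $C$,*
$$|\{m\in I_n:m^2\in C\}|\le|C|^{1/2}M^{o(1)}.$$

*Proof.* It suffices to count the $m$ with a given value $d=d_b(m)$. Let $t$ be the least multiple of $L$ with $b^t\ge Md$. Write $C=C'+b^tC''$ with $C'\subseteq[0,b^t)$, so that $|C|=|C'||C''|$.

The value $\lfloor m^2/b^t\rfloor$ confines $m$ to an interval of length $O(d)$. This interval contains $O(1)$ multiples of $d$.

Now write $m=du$. The residue of $m^2$ modulo $b^t$ determines $u^2$ modulo
$$q=b^t/\gcd(b^t,d^2)\ge M/d>u.$$
Every prime factor of $q$ divides $b$, and $u$ is a unit modulo $q$. So again there are $O(1)$ possibilities for $m$.

The count is therefore $O(\min(|C'|,|C''|))=O(|C|^{1/2})$. ∎

Lemmas 4 and 5 give, for fixed $l$,
$$|\{m\in I_n:H_l(m^2)\le s\}|\le M^{s+o(1)}.\tag{3}$$

**Theorem 6.** *For every base $b$ and every infinite set $A$,*
$$\dim_{FS}(\mathrm{CE}_b(A^2))\ge\dim_\zeta(A)\qquad\text{and}\qquad\mathrm{Dim}_{FS}(\mathrm{CE}_b(A^2))\ge\mathrm{Dim}_\zeta(A).$$

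*Proof.* Fix $l$ and let $0<s<\dim_\zeta(A)$. By (3), the integers $m\le x$ with $H_l(m^2)\le s$ have total length at most $x^{s+o(1)}=o(|A(x)|)$. Thus $\langle H_l(m^2)\rangle_x\ge s-o(1)$, and Proposition 2 gives the first inequality.

For the second, take $0<s<\mathrm{Dim}_\zeta(A)$. Apply the same argument along a sequence of $x$ with $|A(x)|=x^{\mathrm{Dim}_\zeta(A)+o(1)}$. Only part 1 of Proposition 2 is needed. ∎

## 4 Sets of Zeta Dimension Near One

Lemma 5 uses the restrictions on only one half of the digits at a time. The next lemma uses both halves together. Set
$$\eta=6^{-605},\qquad\alpha_0=1-\eta/3.$$

**Lemma 7.** *For fixed $L$, uniformly over $L$-boxes $C$ and positive integers $d\le M^\eta$,*
$$|\{m\in I_n:d_b(m)=d,\ m^2\in C\}|\le d\,M^{o(1)}\Big(\frac{|C|}{M}+M^{1-\eta}\Big).$$

The proof is in the appendix. The term $|C|/M$ is the order of the number of squares in a random subset of $[0,M^2)$ of size $|C|$. The factor $d$ is necessary, since $j$ final zeros in $m$ give $2j$ final zeros in $m^2$.

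Combining Lemmas 4 and 7, we obtain for fixed $l$, uniformly in $s\in[0,1]$ and $d\le M^\eta$,
$$|\{m\in I_n:d_b(m)=d,\ H_l(m^2)\le s\}|\le d\,M^{o(1)}\big(M^{2s-1}+M^{1-\eta}\big).\tag{4}$$
Definition 1 takes an infimum over $l$, so it is essential that $\eta$ does not depend on $l$.

**Definition 8.** Let $\kappa(m)=\log d_b(m)/|\sigma_b(m)|$ and $\kappa_b(A)=\limsup_{x\to\infty}\langle\kappa(m)\rangle_x$.

**Theorem 9.** *Let $b\ge2$ and suppose that $\alpha=\dim_\zeta(A)\ge\alpha_0$. Then*
$$\dim_{FS}(\mathrm{CE}_b(A^2))\ge\frac{1+\alpha-\kappa_b(A)}2.\tag{5}$$
*In particular:*

1. *If the elements of $A$ are coprime to $b$, then $\dim_{FS}(\mathrm{CE}_b(A^2))\ge(1+\alpha)/2$.*
2. *If $b$ is a prime power, then*
$$\dim_{FS}(\mathrm{CE}_b(A^2))\ge\frac{\alpha+\dim_{FS}(\mathrm{CE}_b(A))}2.$$

*Proof.* Fix $l$ and $0<\epsilon<\eta/10$. Call $m\in I_n$ *exceptional* if
$$d_b(m)>M^{1-\alpha+\epsilon}\qquad\text{or}\qquad 2H_l(m^2)\le1+\alpha-\kappa(m)-\epsilon.$$
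Counting multiples of each possible $d_b(m)$ shows that at most $M^{\alpha-\epsilon+o(1)}$ integers satisfy the first condition.

Next fix a value $d=d_b(m)\le M^{1-\alpha+\epsilon}\le M^\eta$. Since $d=M^{\kappa(m)}$, estimate (4) bounds the number satisfying the second condition by
$$M^{o(1)}\big(M^{\alpha-\epsilon}+M^{2-\alpha+\epsilon-\eta}\big)\le M^{\alpha-\epsilon+o(1)}.$$
Here we used $2(1-\alpha)+2\epsilon\le\eta$.

The exceptional integers up to $x$ therefore have total length $o(|A(x)|)$. It follows that
$$2\langle H_l(m^2)\rangle_x\ge1+\alpha-\langle\kappa(m)\rangle_x-\epsilon-o(1).$$
Since $l$ and $\epsilon$ are arbitrary, Proposition 2 gives (5).

In case 1 we have $\kappa_b(A)=0$. In case 2, the string $\sigma_b(m)$ ends in $\lfloor\log d_b(m)\rfloor$ zeros. Part 2 of Proposition 2 then gives $\dim_{FS}(\mathrm{CE}_b(A))\le1-\kappa_b(A)$. ∎

**Remark 10.** Inequality (5) needs a density hypothesis. Let $0<\alpha<1/2$, and let $A$ consist of the numbers $m=b^{n-i}u+1$ with $n$ large, $i=\lfloor\alpha n\rfloor$ and $u\in I_i$. Then $\dim_\zeta(A)=\alpha$ and $\kappa_b(A)=0$. However,
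$$m^2=b^{2(n-i)}u^2+2b^{n-i}u+1$$
has two runs of zeros of total length at least $2n-3i-O(1)$. By Proposition 2, $\dim_{FS}(\mathrm{CE}_b(A^2))\le3\alpha/2<(1+\alpha)/2$.

## 5 Sharpness of the Bounds

For fixed $\alpha<1$, the pairs $(s,s')$ permitted by (1) and part 2 of Theorem 9 form a quadrilateral. We construct a family of integers for each vertex and then mix the families.

**Definition 11.** Let $0<\alpha<1$. Sets $F_n\subseteq I_n$, defined for all large $n$, *realize $(s,s')$ at level $\alpha$* if the following hold.

- **(R1)** $|F_n|\gg M^\alpha$, and $|F_n\cap[xM,yM)|\gg_{x,y}|F_n|$ for all fixed $1/b\le x<y\le1$.
- **(R2)** For $m\in F_n$, the string $\sigma_b(m)$ has a run of at least $(1-s)n-O(1)$ zeros, and $\sigma_b(m^2)$ has a run of at least $2(1-s')n-O(1)$ zeros.
- **(R3)** For every $l$ and $\epsilon>0$, all but $o(|F_n|)$ elements of $F_n$ satisfy $H_l(m)\ge s-\epsilon$ and $H_l(m^2)\ge s'-\epsilon$.

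**Proposition 12.** *Suppose that $(s,s')$ is a convex combination of finitely many pairs realized at level $\alpha$. Then the union of the corresponding families contains a set $A$ with*
$$\begin{gathered}\dim_\zeta(A)=\mathrm{Dim}_\zeta(A)=\alpha,\\ \dim_{FS}(\mathrm{CE}_b(A))=\mathrm{Dim}_{FS}(\mathrm{CE}_b(A))=s,\\ \dim_{FS}(\mathrm{CE}_b(A^2))=\mathrm{Dim}_{FS}(\mathrm{CE}_b(A^2))=s'.\end{gathered}\tag{6}$$

*Proof.* Let $\lambda_\nu>0$ be the weights of the combination. Divide $[M/b,M)$ into $K_n$ equal parts, where $K_n\le n$ and $K_n\to\infty$. Call an element of a family *good* if it satisfies that family's inequalities in (R3) with $\epsilon=1/K_n$ for every $l\le K_n$. By (R1) and (R3), we can let $K_n$ grow so slowly that, for large $n$, every part contains at least $N_n=\lfloor M^\alpha/n\rfloor$ good elements of every family.

Visit the parts in increasing order. Let $W$ be the total length of the numbers chosen so far, and let $W_\nu$ be the length contributed by family $\nu$. In the next part, choose a family with $W_\nu\le\lambda_\nu W$ and add $N_n$ of its good elements to $A$.

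Because $K_n\to\infty$, each step adds length $o(W)$. Hence $W_\nu\le\lambda_\nu W+o(W)$ for every $\nu$, which forces $W_\nu/W\to\lambda_\nu$.

We have $|A\cap I_n|=K_nN_n=M^{\alpha+o(1)}$, so both zeta-dimensions equal $\alpha$. By Proposition 2 and (R2), the prefixes of $\mathrm{CE}_b(A)$ have $H_l$ between $s-o(1)$ and $s+1/l+o(1)$. The same holds for $\mathrm{CE}_b(A^2)$ with $s'$ in place of $s$. ∎

**Lemma 13.** *For a sequence of $N\to\infty$, let $z$ be a random positive integer with $N+O(1)$ digits. Suppose that, for every fixed integer $h\ne0$,*
$$\frac1N\sum_{t=1}^N|\mathbb E\,e(hz/b^t)|\to0.$$
*Then $H_l(z)\to1$ in probability for every $l$.*

*Proof.* Fix $L>l$. The digits of $z$ in positions $t-1,\dots,t-L$ are the first $L$ digits of the fractional part $\{z/b^t\}$. By Weyl's criterion, their distribution is within $o(1)$ of uniform for all but $o(N)$ values of $t$.

Cut $\sigma_b(z)$ into blocks of length $L$, starting from the right. Concavity gives $\liminf\mathbb EH_l(z)\ge(1-l/L)\,\mathbb EH_l(y)$, where $y$ is uniform in $\Sigma_b^L$. By the law of large numbers, the right side tends to $1$ as $L\to\infty$. Since $H_l\le1$, the lemma follows. ∎

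**Proposition 14.** *In every base, the pairs $(1,1)$ and $(\alpha,\alpha)$ are realized at each level $0<\alpha<1$. If $\alpha_0\le\alpha<1$, so are $(1,\frac{1+\alpha}2)$ and $(\alpha,1)$. The family for $(1,\frac{1+\alpha}2)$ can be taken to consist of integers coprime to $b$.*

*Proof.* Put $j=\lfloor(1-\alpha)n\rfloor$. For $(1,1)$, take $F_n=I_n$. For $(\alpha,\alpha)$, take the multiples of $b^j$ in $I_n$. In both cases (R1) and (R2) are immediate, and (R3) follows from (2) and (3).

For $(1,\frac{1+\alpha}2)$, we put a run of zeros near the middle of $m^2$, as in [4, Lemma 21]. Let $\delta=b^{-j}$ and
$$F_n=\{m\in I_n:\gcd(m,b)=1,\ \{m^2/M\}<\delta\}.$$
The digits of $m^2$ in positions $n-j,\dots,n-1$ vanish, so (R2) holds. We claim that, uniformly over intervals $I\subseteq I_n$ and real $\zeta$,
$$\sum_{m\in F_n\cap I}e(\zeta m)=\delta\sum_{\substack{m\in I\\ \gcd(m,b)=1}}e(\zeta m)+O(\delta^2M+\delta^{-2}M^{1/2}).\tag{7}$$

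Choose $1$-periodic trapezoidal functions $\psi_-\le1_{[0,\delta)}\le\psi_+$ with means $\delta+O(\delta^2)$ and Fourier coefficients $O(\delta^{-2}r^{-2})$ for $r\ne0$. After expanding the coprimality condition in additive characters modulo $b$, the second derivative test gives
$$\sum_{\substack{m\in I\\ \gcd(m,b)=1}}e(rm^2/M+\zeta m)\ll(|r|M)^{1/2}\qquad(r\ne0).$$
This proves (7) with either of $\psi_\pm$ in place of $1_{[0,\delta)}$. The case $\zeta=0$, applied to $\psi_+-\psi_-$, bounds the cost of returning to the indicator.

The error in (7) is $o(\delta M)$, so taking $\zeta=0$ gives (R1). For fixed $h\ne0$ and $\sqrt n\le t\le n-\sqrt n$, take $\zeta=h/b^t$. Summing over each residue class modulo $b$ shows that the sum on the right of (7) is $O(b^t)=o(M)$. Lemma 13 gives the first half of (R3). The second half follows from (4) with $d=1$, since $1-\eta<\alpha$.

For $(\alpha,1)$, put $i=\lfloor\alpha n/2\rfloor$ and
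$$F_n=\{b^{n-i}u+v:\ b^{i-1}\le u<b^i,\ 0\le v<b^i\}.$$
Conditions (R1) and (R2) are immediate, and (2) gives the first half of (R3).

For the second half, fix $h\ne0$ and sum $e(hm^2/b^t)$ along parallel lines in the $(u,v)$-plane. Choose their direction as follows.

| Range of $t$ | Direction | Quadratic coefficient modulo $1$ | $c$ |
|---|---|---|---|
| $0<t\le2i$ | $(0,1)$ | $hb^{-t}$ | $0$ |
| $2i<t\le2n-2i$ | $(1,1)$ | $h(2b^{n-i}+1)b^{-t}$ | $n-i$ |
| $2n-2i<t\le2n$ | $(1,0)$ | $hb^{2n-2i-t}$ | $2n-2i$ |

In each row the displayed coefficient has order $b^{c-t}$. There are $O(b^i)$ lines, each with at most $b^i$ points. The second derivative test gives
$$\mathbb E_{m\in F_n}\,e(hm^2/b^t)\ll b^{-(t-c)/2}+b^{(t-c)/2-i}.$$
Since $\alpha>2/3$, we have $\sqrt n\le t-c\le2i-\sqrt n$ for all but $o(n)$ values of $t$. Lemma 13 now applies to $z=m^2$. ∎

**Theorem 15.** *Let $b\ge2$.*

1. *For every $\alpha\in[0,1]$, some set $A$ satisfies (6) with $s=s'=\alpha$.*
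2. *Let $\alpha\in[\alpha_0,1]$, and suppose that*
$$\alpha\le s\le1\qquad\text{and}\qquad\frac{\alpha+s}2\le s'\le1.\tag{8}$$
*Then some set $A$ satisfies (6). If $(s,s')=(1,\frac{1+\alpha}2)$, its elements can be taken coprime to $b$.*
3. *If $b$ is a prime power and $\alpha\in[\alpha_0,1]$, then (8) describes exactly the pairs $\big(\dim_{FS}(\mathrm{CE}_b(A)),\dim_{FS}(\mathrm{CE}_b(A^2))\big)$ that occur with $\dim_\zeta(A)=\alpha$.*

*Proof.* For $\alpha=0$, take the powers of $b$. For $\alpha=1$, take all positive integers coprime to $b$ and use (1) and Theorem 6.

Otherwise, parts 1 and 2 follow from Propositions 12 and 14, since (8) is the convex hull of the four pairs in Proposition 14. Part 3 follows from part 2, inequality (1) and Theorem 9. ∎

The lower bounds extend to other quadratics. As in [4], $\mathrm{CE}_b(p(A))$ is formed from the integer parts of the values of $p$, and we ignore finitely many initial values. We use [4, Proposition 13], which rests on [8]: applying a map $x\mapsto qx+r$ with rational $q>0$ and rational $r$ does not change the finite-state dimension of a Copeland–Erdős sequence.

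**Corollary 16.** *Let $p\in\mathbb Q[x]$ be quadratic with positive leading coefficient, and let $\alpha=\dim_\zeta(A)$. Then $\dim_{FS}(\mathrm{CE}_b(p(A)))\ge\alpha$. If $b$ is a prime power and $\alpha\ge\alpha_0$, then*
$$\dim_{FS}(\mathrm{CE}_b(p(A)))\ge\frac{\alpha+\dim_{FS}(\mathrm{CE}_b(A))}2.$$
*For $b=2$ and a given $\alpha\in[\alpha_0,1]$, the least possible value of $\dim_{FS}(\mathrm{CE}_2(p(A)))$ is $\alpha$ when $p(x)=x^2$, and $(1+\alpha)/2$ when $p(x)=x(x+1)/2$.*

*Proof.* Write $p(x)=c(ux+v)^2+c'$ with integers $u\ge1$ and $v$, and rationals $c>0$ and $c'$. Put $A'=uA+v$. Then $\dim_\zeta(A')=\alpha$. By the cited proposition, $\mathrm{CE}_b(A')$ has the same dimension as $\mathrm{CE}_b(A)$, and $\mathrm{CE}_b(A'^2)$ has the same dimension as $\mathrm{CE}_b(p(A))$. Theorems 6 and 9 give the inequalities.

For the triangular numbers we may take $A'=2A+1$, which is an arbitrary infinite set of odd integers greater than $1$. Both minimum values now follow from Theorems 6, 9 and 15. ∎

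## 6 Future Work

Three restrictions remain. The first is the value of $\alpha_0$. Remark 10 shows that (5) fails below $1/2$, and we do not know whether it holds for every $\alpha\ge1/2$. The second is the prime power hypothesis in part 2 of Theorem 9. In base ten, a large power of $5$ dividing $m$ increases $\kappa(m)$ without producing final zeros. The third is the degree. The two shifts used in the appendix remove at most about $n$ digits from each end of $p(m)$, which covers almost the whole expansion only when $p$ has degree at most two.

## A Proof of Lemma 7

Throughout the appendix, $n$ is large and all estimates depend only on $b$ and $L$. We may assume that $d$ is composed of primes dividing $b$, since otherwise there is nothing to count.

Put $k=300$. Let $w$ be the least multiple of $L$ with $kw\ge n$, and set
$$X=b^w,\qquad Q_0=X^{90}.$$
Then $M\le X^k\ll M$, so $m^2$ has at most $2k$ digits in base $X$.

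We may assume that $C\subseteq[0,X^{2k})$. Adding one element to one of the sets $C_i$ at most doubles $|C|$. After enlarging $C$ if necessary, it therefore suffices to assume
$$B:=X^{2k}/|C|\le M^\eta$$
and to prove that the count is at most $dM^{1+o(1)}/B$.

Write $C=\{\sum_{j=1}^{2k}a_jX^{j-1}:a_j\in D_j\}$, where each $D_j\subseteq[0,X)$ is an $L$-box. For a finite nonempty set $D$ of integers, put $\phi_D(x)=\mathbb E_{a\in D}\,e(-ax)$. For an integer tuple $\mathbf r=(r_1,\dots,r_{2k})$ with all $|r_j|<X$, put
$$\xi(\mathbf r)=\sum_j\frac{r_j}{X^j},\qquad\Phi(\mathbf r)=\prod_j|\phi_{D_j}(r_j/X)|.$$

We need three lemmas. The first is a form of the Mauduit–Rivat differencing argument. One shift removes a periodic factor, and a second removes a slowly varying factor.

**Lemma 17.** *Let $21\le J\le2k-20$ be an integer, let $X^{-1/6}\le\tau\le1$, and put*
$$T=X^J,\qquad P=X^{\min(J-1,\,k-2)},\qquad G=X^{\max(J-k,\,1)},\qquad R=\min(X^3,T/P).$$
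*Suppose that:*

- *$|U|\le1$, and $U$ has period $P$;*
- *$|V|\le1$, and $|V(m)-V(m')|\ll|m-m'|/G$ on $[0,2M]$;*
- *$\psi$ is a real polynomial of degree at most $2$;*
- *$g(x)=\sum_{|r|<R}\hat g(r)e(rx)$ satisfies $\sum|\hat g(r)|^2\le1$, $\max|\hat g(r)|\le\tau$ and $\max|g|\le2/\tau$.*

*Then*
$$\big|\mathbb E_{m\in I_n}U(m)V(m)e(\psi(m))g(m^2/T)\big|\le\tau^{1/4}M^{o(1)}.$$

*Proof.* For integers $0<|\rho|\le4R$ and real $\zeta$, the second derivative test gives
$$\mathbb E_m\,e(\rho m^2/T+\zeta m)\ll(R/T)^{1/2}+T^{1/2}/M\ll X^{-9}.\tag{9}$$
Also $\sum|\hat g(r)|\ll X^{3/2}$, by Cauchy–Schwarz. Put $W(m)=e(\psi(m))g(m^2/T)$. Expanding the square and using (9), we get $\mathbb E_m|W(m+a)|^2\ll1$ for every integer $a$.

Let $Z=\lceil\tau G\rceil$. Replace $m$ by $m+h+Py$, and average over $1\le h\le Z$ and $1\le y\le X$. These shifts are $O(M/X)$, so this changes the original average by $O(\tau^{-1}/X)=O(\tau)$.

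We have $U(m+h+Py)=U(m+h)$ and $V(m+h+Py)=V(m+Py)+O(\tau)$. By the mean square bound for $W$, the original average equals
$$\mathbb E_m\mathbb E_{h,y}\,U(m+h)V(m+Py)W(m+h+Py)+O(\tau).$$
Jensen's inequality and two applications of Cauchy–Schwarz bound the fourth power of the modulus of the main term by
$$\mathbb E_{h_0,h_1,y_0,y_1}\big|\mathbb E_m\,W_{00}\overline{W_{01}}\,\overline{W_{10}}W_{11}\big|,\qquad W_{ij}=W(m+h_i+Py_j).\tag{10}$$
It remains to show that (10) is at most $\tau M^{o(1)}$.

The terms with $h_0=h_1$ or $y_0=y_1$ contribute $\ll\tau^{-4}(1/Z+1/X)\ll\tau^{-5}/X\le\tau$. For the other terms, put $h=h_1-h_0$ and $y=y_1-y_0$.

The four values of $\psi$ combine into a phase independent of $m$. Expand the four copies of $g$, with frequencies $r_{ij}$. The coefficient of $m^2/T$ is $\rho=r_{00}-r_{01}-r_{10}+r_{11}$. By (9), the terms with $\rho\ne0$ contribute $O(X^6X^{-9})=O(\tau)$.

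When $\rho=0$, the coefficient of $m$ is
$$\lambda=\frac{2hr+2Pyr'}T,\qquad\text{where } r=r_{11}-r_{10},\quad r'=r_{11}-r_{01}.$$
For fixed $r$ and $r'$, one frequency remains free. By Hölder's inequality, the sum over it of $\prod|\hat g(r_{ij})|$ is at most $\sum|\hat g|^4\le\tau^2$. The terms with $\rho=0$ therefore contribute
$$\ll\tau^2\sum_{|r|,|r'|<2R}\min\Big(1,\frac1{M\|\lambda\|}\Big).\tag{11}$$

The choice of parameters gives
$$|2hr|\le4GX^3\le P/2,\qquad T/P\le X^{k-18},\qquad T/M\ll G\le Z/\tau.$$
If $T/P$ does not divide $2yr'$, then $\|\lambda\|\ge P/(2T)$. Such pairs contribute $\ll R^2T/(PM)\ll1$ to the sum in (11).

Since $R\le T/P$, there are $O(\gcd(y,T))$ remaining values of $r'$. For each of them $\|\lambda\|=|2hr|/T$, and the sum over $r$ is
$$\ll1+\frac{T\log M}{M|h|}\ll\frac{Z\log M}{\tau|h|}.$$
Over the nonzero differences, $Z/|h|$ has average $O(\log M)$. The average of $\gcd(y,T)$ is at most a constant times the number of divisors of $T$, which is $M^{o(1)}$. Since $h$ and $y$ vary independently, (11) has average at most $\tau M^{o(1)}$. ∎

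The second lemma describes the frequencies at which
$$S(\xi)=\frac1M\sum_{\substack{m\in I_n\\ d_b(m)=d}}e(\xi m^2)$$
can be large.

**Lemma 18.** *If $|S(\xi)|>X^{-44}$, then there are $\theta\in(b^3d^2)^{-1}\mathbb Z$ and a reduced fraction $a/q$, with $q\le Q_0$ and $\gcd(q,b)=1$, such that*
$$\beta:=\|\xi-\theta-a/q\|\le\frac{Q_0}{M^2}\qquad\text{and}\qquad|S(\xi)|\ll\frac1{d\sqrt q\,(1+M^2\beta)}.$$

*Proof.* Put $Y=M/d\gg X^{k-1}$. Write $m=du$, where $Y/b\le u<Y$ and $\gcd(u,b)=1$. By Dirichlet's theorem,
$$\xi d^2=\frac{a_*}{q_*}+\gamma,\qquad\gcd(a_*,q_*)=1,\qquad q_*\le\frac{Y^2}{Q_0},\qquad|\gamma|\le\frac{Q_0}{q_*Y^2}.$$
Suppose that $q_*>Q_0$. Expanding the coprimality condition in additive characters and applying Weyl's inequality gives $|S(\xi)|\le M^{o(1)}X^{-45}$, a contradiction. Thus $q_*\le Q_0$.

Splitting $u$ into residue classes modulo $bq_*$ gives
$$MS(\xi)=\mathcal G\int_{Y/b}^Ye(\gamma u^2)\,du+O(Q_0),\qquad\mathcal G=\mathbb E_{u\bmod bq_*}1_{\gcd(u,b)=1}\,e(a_*u^2/q_*).$$
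The error is $o(M|S(\xi)|)$, so the main term dominates and $\mathcal G\ne0$. The integral is $O(Y/(1+|\gamma|Y^2))$.

Write $q_*=q_1q$ with $q_1=d_b(q_*)$. By the Chinese remainder theorem, $\mathcal G$ is the product of a normalized Gauss sum modulo $q$ and one factor of modulus at most $1$ for each prime $\ell\mid b$. In particular, $|\mathcal G|\le\sqrt{2/q}$.

If $\ell^\nu$ exactly divides $q_*$ and $\nu\ge1$, the factor at $\ell$ is the average of $1_{\ell\nmid u}\,e(a_\ell u^2/\ell^\nu)$ for some $a_\ell$ prime to $\ell$. When $\nu\ge4$, replacing $u$ by $u+t\ell^{\nu-2}$ multiplies the summand by $e(2a_\ell ut/\ell^2)$. Averaging over $t$ gives zero. Hence $q_1\mid b^3$.

Finally, $q$ is coprime to $q_1d^2$. We may therefore write $a_*/(q_*d^2)=\theta+a/q$ with $\theta$ and $a/q$ as stated. Then $\beta=|\gamma|/d^2$, and both bounds follow. ∎

The third lemma is the only place where the blocks of length $L$ inside the sets $D_j$ are used. Applying the large sieve to a short stretch of digits is a familiar device in this subject (see [15]).

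**Lemma 19.** *Let $2\le Q\le2Q_0$ and $\theta\in\mathbb R$. Let $\mathcal F$ be a set of fractions in $[0,1)$ whose denominators are at most $Q$ and coprime to $b$. For each $\rho\in\mathcal F$, let $\mathbf r(\rho)$ be a tuple with $\|\xi(\mathbf r(\rho))-\theta-\rho\|\le Q_0/M^2$. Then*
$$\sum_{\rho\in\mathcal F}\Phi(\mathbf r(\rho))\ll Q^{1/2}.$$

*Proof.* For every integer $t\ge0$, the points $b^t\rho$, $\rho\in\mathcal F$, are $Q^{-2}$-separated modulo $1$.

Suppose first that $Q\ge B$. For $j_0\in\{0,200\}$, we have
$$X^{j_0}(\theta+\rho)\equiv\sum_{i=1}^{200}r_{j_0+i}(\rho)X^{-i}+O(X^{-200})\pmod1.$$
Since $Q^2\le4X^{180}$, each of the subtuples $(r_1,\dots,r_{200})$ and $(r_{201},\dots,r_{400})$ determines $\rho$. Parseval's identity gives $\sum_{|r|<X}|\phi_{D_j}(r/X)|^2\le2X/|D_j|$. Bound the factors with $j>400$ by $1$, and apply Cauchy–Schwarz to the two remaining groups. This gives
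$$\sum_\rho\Phi(\mathbf r(\rho))\le\prod_{j\le400}\Big(\frac{2X}{|D_j|}\Big)^{1/2}\ll B^{1/2}\le Q^{1/2}.$$

Now suppose that $Q<B$, and recall that $B\le X^{k\eta}$. Let $v$ be the least multiple of $L$ with $b^v\ge Q^2$. Then $b^v\ll Q^2$ and $v\le w/8$.

The lowest $w/2$ digit positions contain at least $w/(8v)$ disjoint stretches $[t,t+2v)$ with $2v\mid t$. On each stretch, $C$ permits some proportion of all strings, and the product of these proportions is at least $1/B$. For one stretch, the proportion is therefore at least
$$B^{-8v/w}\ge b^{-8k\eta v}\gg1/Q.$$

Let $E_0,E_1\subseteq[0,b^v)$ be the sets permitted on the two halves of this stretch. The product structure of $D_1$ gives
$$\Phi(\mathbf r)\le|\phi_{E_0}(b^tr_1/X)|\,|\phi_{E_1}(b^{t+v}r_1/X)|.$$
We have $r_1(\rho)/X\equiv\theta+\rho+O(1/X)\pmod1$ and $b^{t+v}\le X^{1/2}$. So for each $i\in\{0,1\}$, the points $b^{t+iv}r_1(\rho)/X$ are $(2Q^2)^{-1}$-separated. By the large sieve, the sum of $|\phi_{E_i}|^2$ over these points is at most $3b^v/|E_i|$. Cauchy–Schwarz yields
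$$\sum_\rho\Phi(\mathbf r(\rho))\le3\Big(\frac{b^{2v}}{|E_0||E_1|}\Big)^{1/2}\ll Q^{1/2}.\qquad∎$$

*Proof of Lemma 7.* We first majorize the digit conditions by trigonometric polynomials. The Fejér kernel $K(x)=\sum_{|r|<X}(1-|r|/X)e(rx)$ is nonnegative, and it is at least $4X/\pi^2$ for $|x|\le1/(2X)$. Define
$$g_j(x)=\frac1X\sum_{a\in D_j}K\Big(x-\frac{a+1/2}X\Big).$$
Summing over all $0\le a<X$ would give the constant $1$, so $0\le g_j\le1$. Bernstein's inequality gives $|g_j'|\le2\pi X$. Moreover,
$$\prod_j|\hat g_j(r_j)|\le\Phi(\mathbf r)/B,\qquad\text{and}\qquad g_j(z/X^j)\ge4/\pi^2\quad\text{for }z\in C.$$
It therefore suffices to show that
$$\Lambda:=\frac1M\sum_{\substack{m\in I_n\\ d_b(m)=d}}\ \prod_{j=1}^{2k}g_j(m^2/X^j)\le\frac{dM^{o(1)}}B.$$

We next remove the small Fourier coefficients from all but forty of the factors. Regard the three factors with $j=k-1,k,k+1$ as a single factor $g(m^2/X^{k+1})$, where
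$$g(x)=g_{k-1}(X^2x)\,g_k(Xx)\,g_{k+1}(x)$$
has degree less than $X^3$. Treat this factor first, with $J=k+1$. Then treat the factors $J=k-2,k-3,\dots,21$, followed by $J=k+2,k+3,\dots,2k-20$.

There are fewer than $600$ steps. At step $i\ge1$, put $\tau_i=M^{-6^i\eta}$. The choice of $\eta$ ensures that $\tau_i\ge X^{-1/6}$. Split the current factor as $g^\sharp+g^\flat$, where $g^\sharp$ consists of the Fourier terms with coefficient of modulus greater than $\tau_i$, and discard $g^\flat$. By Parseval's identity, $g^\sharp$ has at most $\tau_i^{-2}$ terms, and the moduli of its coefficients sum to at most $\tau_i^{-1}$. Hence $g^\flat$ satisfies the hypotheses of Lemma 17 with $\tau=\tau_i$.

The other factors also have the form required by that lemma.

- The untreated lower factors have $j\le\min(J-1,k-2)$, so their product $U$ has period $P$.
- The untreated upper factors have $j\ge\max(J+1,k+2)$. On $[0,2M]$, each has derivative $\ll XM/X^j\le1/G$ with respect to $m$. Their product serves as $V$.
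- The factors already treated expand into quadratic phases whose coefficients have total modulus at most $\prod_{i'<i}\tau_{i'}^{-1}$.
- The indicator of $d_b(m)=d$ equals $\sum_{c\mid b}\mu(c)1_{dc\mid m}$, where $\mu$ is the Möbius function. It expands into linear phases whose coefficients have total modulus $O(1)$.

The error at step $i$ is therefore at most
$$M^{o(1)}\tau_i^{1/4}\prod_{i'<i}\tau_{i'}^{-1}=M^{\eta\left((6^i-6)/5-6^i/4\right)+o(1)}\le M^{-\eta}\le1/B.$$

Now expand all remaining factors. The forty untreated factors have fewer than $2X$ frequencies each. Each frequency of the combined central factor comes from at most four triples $(r_{k-1},r_k,r_{k+1})$. Also $\prod_i\tau_i^{-2}\le X^{2/5}$. We obtain a set $\mathcal R$ of at most $X^{41}$ tuples such that
$$B\Lambda\ll1+\sum_{\mathbf r\in\mathcal R}\Phi(\mathbf r)\,|S(\xi(\mathbf r))|.$$

The tuples with $|S(\xi(\mathbf r))|\le X^{-44}$ contribute $O(1)$. Group the others according to the values of $\theta$ and $a/q$ modulo $1$ supplied by Lemma 18.

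Each point of $X^{-2k}\mathbb Z/\mathbb Z$ equals $\xi(\mathbf r)$ for at most $2^{2k}$ tuples, as one sees by determining $r_{2k},r_{2k-1},\dots$ in turn. Since $X^{2k}\asymp M^2$, the sum of $(1+M^2\beta)^{-1}$ over one group is $O(\log M)$. Let $\mathbf r(\theta,a/q)$ maximize $\Phi$ in its group. Then
$$B\Lambda\ll1+\frac{\log M}d\sum_\theta\sum_{a/q}\frac{\Phi(\mathbf r(\theta,a/q))}{\sqrt q}.$$

By Lemma 19, each dyadic range of $q$ contributes $O(1)$ to the inner sum. There are $O(\log M)$ such ranges and $b^3d^2$ values of $\theta$. Thus $B\Lambda\ll d(\log M)^2$, as required. ∎
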